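# Conjugate Kernels and Permanents: Limits of the Convolution Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the convolution trick of Nishiyama and Fukumizu, which expresses inner products of kernel means as values of infinitely divisible densities. We fix a product kernel built from a continuous positive-definite density, and consider linear images of independent variables with a fixed square-integrable density. First, we show that computing the norm of the kernel mean is #P-hard unless the kernel and the variables are both Gaussian. No smoothness or moment condition is needed. For non-Gaussian variables, hardness extends to general kernels, including radial ones, under weak moment conditions. Second, under the counting exponential time hypothesis and a tail condition, we show that additive accuracy $\varepsilon$ cannot be attained in time polynomial in the input size times $\varepsilon^{-c}$, for some $c>0$. The condition holds for all non-Gaussian conjugate pairs of stable and generalized hyperbolic type, including the Cauchy, Laplace, Matérn, and Student's $t$ cases. For these pairs, evaluating the conjugate kernel can improve on Monte Carlo integration only in the exponent of $1/\varepsilon$.

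## 1. Introduction

Let $k$ be a bounded and continuous positive-definite (p.d.) kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$, and let $m_P=\int k(\cdot,x)\,dP(x)$ be the kernel mean of a probability measure $P$. Algorithms that fit or compare parametric models through kernel means need the values $m_P(x)$, the inner products $\langle m_P,m_Q\rangle_{\mathcal H}$, or the maximum mean discrepancy (MMD) $\|m_P-m_Q\|_{\mathcal H}$ (Song et al., 2008; Gretton et al., 2012; Muandet et al., 2012). When $k$, $P$, and $Q$ are Gaussian, linear algebra gives all three, whatever the covariance matrices are.

Nishiyama and Fukumizu (2016) extended the algebra behind this case. They studied *convolutionally infinitely divisible* (CID) kernels, which are given by bounded, continuous, and symmetric probability density functions (pdfs) of infinitely divisible laws. A kernel is *conjugate* to a convolution semigroup of models if it is the pdf of one of them. Their *convolution trick* then writes $m_P(x)$ and $\langle m_P,m_Q\rangle_{\mathcal H}$ as values of pdfs in the same semigroup. They observed that these pdfs often lack closed forms, and left their efficient computation as future work (their Sections 6 and 7). We ask which conjugate kernels share the computational advantage of the Gaussian.

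Fix a continuous p.d. pdf $\kappa$ and a pdf $q\in L^2(\mathbb R)$. In every dimension $d$, consider the normalized kernel and the models

$$
k(x,y)=\prod_{i=1}^d\frac{\kappa(x_i-y_i)}{\kappa(0)},\qquad
P_{A,b}=\text{law of }AX+b, \tag{1}
$$

where $A\in\mathbb R^{d\times n}$, $b\in\mathbb R^d$, and $X_1,\dots,X_n$ are independent with pdf $q$. We write $P_A=P_{A,0}$.

If $q=\kappa$ is a CID kernel, then $k$ is, up to normalization, a CID kernel conjugate to these models. Indeed, $\kappa^{\otimes d}$ is the pdf of $P_I$, and $P_{A,b}*P_{A',b'}=P_{[A,A'],b+b'}$. Every class that is conjugate to $k$ and closed under affine maps contains these models. A Gaussian $\kappa$ gives all Gaussian laws. An $\alpha$-stable $\kappa$ gives the translates of symmetric $\alpha$-stable laws with finitely supported spectral measure.

Our first contribution is a complete classification of the pairs $(\kappa,q)$. If both are Gaussian, $\|m_{P_A}\|_{\mathcal H}^2$ is given by a determinant. **For every other pair, it is #P-hard to compute** (Theorem 4.5). In particular, the Gaussian is the only CID kernel on $\mathbb R$ for which the convolution trick in (1) is tractable, unless $\mathrm{FP}=\#\mathrm P$. For non-Gaussian $q$, changing to a radial or other kernel does not help, under weak moment conditions (Theorem 4.8).

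Hardness at high precision might still leave room for a large gain over sampling, which attains error $\varepsilon$ with $O(\varepsilon^{-2})$ samples. Our second contribution limits this gain. Under the counting exponential time hypothesis and a tail condition, **a cost of $\varepsilon^{-\Omega(1)}$ is necessary**, even when any polynomial factor in the input size is allowed (Theorem 4.6). This covers every non-Gaussian stable or generalized hyperbolic (GH) choice of $q=\kappa$. Both contributions apply also to kernel mean values and to the MMD.

The proof has two steps. We first show that the kernel means for any $\kappa$ efficiently determine those for the Gaussian kernel. We then use the fact that the Laplace transform of a non-Gaussian pdf, damped by a Gaussian factor, has a complex zero. At this zero, every monomial that omits a variable has expectation zero. In a suitable power of a bilinear form, the surviving monomials sum to a permanent.

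The closest hardness result for kernel means that we know is that of Li et al. (2021). It concerns the Kronecker delta kernel and discrete distributions given by probabilistic circuits, whereas here the kernel and the law of the variables are arbitrary and fixed, and only a matrix varies. Briol et al. (2025) collect the known closed forms and point out missing ones; Example 5.3 explains one such gap. The lower bounds of Tolstikhin et al. (2017) concern estimation from samples, so they do not apply when the parameters are known. Barvinok (2026) gives quasi-polynomial algorithms for related Gaussian and exponential integrals with sparse, weak interactions. For variables with finitely many values, hardness results and dichotomies for partition functions are classical (Jerrum and Sinclair, 1993; Bulatov and Grohe, 2005).

Several ingredients come from elsewhere. Recognizing Gaussians by the absence of complex zeros goes back to Cramér (1936). In quantum optics, such zeros govern the cost of classical simulation algorithms (Chabaud and Walschaers, 2023), and single photons produce permanents (Aaronson and Arkhipov, 2013). Lemma 4.2 is an analogue of the latter fact. We also use Richardson extrapolation, and the splitting of a multiple zero under heat flow (see, e.g., Polymath, 2019).

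Section 2 fixes the notation and the computational model. Section 3 simulates the Gaussian kernel. Section 4 gives the reduction from the permanent and the lower bounds. Section 5 applies them to specific kernels.

## 2. Preliminaries: Kernel Means and Counting Problems

In this section, we put the norm of a kernel mean in a symmetric form and recall what is known about the permanent.

Let $\mathcal K$ be the set of continuous p.d. pdfs on $\mathbb R$. It contains every CID kernel on $\mathbb R$ (Nishiyama and Fukumizu, 2016, Theorem 3.3). Write $\hat h(t)=\int e^{\mathrm itx}h(x)\,dx$. By Bochner's theorem and Fourier inversion, every $h\in\mathcal K$ is even and bounded by $h(0)$, the function $\hat h$ is nonnegative, and $\hat h/(2\pi h(0))\in\mathcal K$. We call a pdf $h$ *light* if $\int \exp(|x|^\delta)h(x)\,dx<\infty$ for some $\delta>0$. The Euclidean norm is denoted by $|\cdot|$.

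Given $(\kappa,q)$, put $\tilde q(x)=q(-x)$ and define

$$
u=\frac{\hat\kappa}{2\pi\kappa(0)},\qquad f=q*\tilde q .
$$

Then $u,f\in\mathcal K$ and $\hat u=\kappa/\kappa(0)$. The pdf $u$ is Gaussian exactly when $\kappa$ is. The pdf $f$ is Gaussian exactly when $q$ is, because independent summands of a Gaussian variable are Gaussian (Cramér, 1936).

Throughout, $\omega$ and $Y$ are independent vectors with independent coordinates of pdf $u$ and $f$, respectively. Their dimensions are determined by the context.

**Lemma 2.1** *The squared norm $\|m_{P_{A,b}}\|_{\mathcal H}^2$ equals*

$$
W(A):=\mathbb E\,e^{\mathrm i\omega^\top AY}
=\mathbb E\prod_{i=1}^d\hat u\big((AY)_i\big)
=\mathbb E\prod_{j=1}^n\hat f\big((A^\top\omega)_j\big). \tag{2}
$$

**Proof.** Let $X'$ be an independent copy of $X$. The squared norm is $\mathbb E\,k(AX+b,AX'+b)$, and $X-X'$ has the law of $Y$. This gives the first product. The other expressions follow from Fubini's theorem. ∎

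Formula (2) has two useful symmetries. Exchanging $u$ and $f$ amounts to transposing $A$. Replacing $(\omega,Y)$ by $(\omega/c,cY)$, $c>0$, changes neither $W$ nor the properties of being light or Gaussian.

To *compute a function to precision $p$* means to return a rational number within $2^{-p}$ of its value at a given rational input. We write $\operatorname{size}(A)$ for the bit length of $A$. Polynomial time means polynomial in $\operatorname{size}(A)$ and $p$. A function is *#P-hard* if any oracle computing it in this sense allows every #P function to be computed in polynomial time.

The pair $(\kappa,q)$ is fixed. Constants in $O(\cdot)$ may depend on it, and our reductions contain finitely many rational constants that depend on it. We do not assume that $\kappa$ or $q$ is computable.

The *counting exponential time hypothesis* (#ETH) asserts that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of 3-CNF formulas with $n$ variables in time $O(2^{cn})$. It is implied by the usual exponential time hypothesis.

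**Theorem 2.2** (Valiant, 1979; Dell et al., 2014, Theorem 1.1 and the proof of Theorem 1.3(i)) *Computing the permanent of a matrix with entries in $\{-1,0,1\}$ is #P-hard. Under #ETH, there is $c>0$ such that it cannot be done in time $O(2^{cm})$, where $m$ is the number of nonzero entries.*

Call an $n\times n$ matrix *sparse* if its entries lie in $\{-1,0,1\}$ and each row and column has at most three nonzero entries. Theorem 2.2 holds for sparse matrices with $n$ in place of $m$, by the following standard construction.

View the permanent as a weighted count of perfect matchings in a bipartite graph without isolated vertices. Split a vertex of degree greater than three into two vertices, one keeping two of its edges and the other keeping the rest. Join both to a new vertex by edges of weight one. Perfect matchings before and after this step correspond bijectively, with equal weights. Repeating the step gives a sparse matrix of order $O(m)$.

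## 3. Positive-Definite Densities and Gaussian Kernels

In this section, we show that an oracle for $W$ computes

$$
G(B):=\mathbb E\exp(-|BY|^2).
$$

Using the scaling symmetry, we assume in Sections 3, 4.1, and 4.2 that

$$
\mathbb E\,e^{-Y_1^2}=\tfrac12 . \tag{3}
$$

### 3.1 Extrapolation to the Gaussian

We begin with an elementary bound on characteristic functions.

**Lemma 3.1** *Let $\xi$ have a pdf bounded by $H\ge1$, and let $\mathbb P(|\xi|\le1)\ge\frac12$. Then $\mathbb E\cos(x\xi)\le1-1/(4800H^2)$ for $|x|\ge1$.*

**Proof.** Put $\delta=1/(20H)$. The set of $t\in[-1,1]$ with $\operatorname{dist}(xt,2\pi\mathbb Z)\le\delta$ has length at most $(|x|/\pi+2)\,2\delta/|x|\le5\delta$. Its probability is therefore at most $\frac14$. So $1-\cos(x\xi)\ge\delta^2/3$ with probability at least $\frac14$. ∎

**Definition 3.2** Let $H\ge1$ be an integer and $0\le\eta\le\frac14$. A function $g\ge0$ is *$(H,\eta)$-flat* if it is the characteristic function of a symmetric variable $\xi$ whose pdf is bounded by $H$ and which satisfies $\mathbb P(|\xi|>1)\le\eta$.

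Rescaled powers of a flat function approach a Gaussian, but only at a polynomial rate. Richardson extrapolation makes the error exponentially small. For $D\ge1$, define

$$
c_j=\frac{(-1)^{D-j}j^{D-1}}{(j-1)!\,(D-j)!},\qquad 1\le j\le D .
$$

These are the Lagrange weights at $0$ for the nodes $1/j$. Hence $\sum_jc_jT(a/j)=T(0)$ for every $a$ and every polynomial $T$ of degree less than $D$. Moreover,

$$
\sum_j|c_j|\le \frac{2^{D-1}D^D}{D!}\le\frac{6^D}2 . \tag{4}
$$

**Lemma 3.3** *There is an absolute integer constant $C_0$ with the following property. For every $(H,\eta)$-flat $g$, there is $\lambda\in[1,10H]$ such that, for all $d,D\ge1$ and with $M_j=jC_0HD$,*

$$
\sup_{v\in\mathbb R^d}\left|e^{-|v|^2}-\sum_{j=1}^Dc_j\prod_{i=1}^d g\Big(\frac{\lambda v_i}{M_j}\Big)^{M_j^2}\right|
\le2^{-D}+6^DdM_D^2\,\eta . \tag{5}
$$

**Proof.** Condition $\xi$ on $|\xi|\le1$, and let $g_0$ and $\sigma^2$ be the resulting characteristic function and variance. Then $|g-g_0|\le2\eta$ on $\mathbb R$. The conditional pdf is at most $2H$, so $1/(48H^2)\le\sigma^2\le1$. Put $\lambda=\sqrt2/\sigma\in[1,10H]$. Choose $C_0$ so that $\theta:=25/C_0$ satisfies $6e^{24}\theta\le\frac12$.

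*1. The case $|v|^2\le6D$.* For complex $|z|\le1$,

$$
|1-g_0(z)|\le(\cosh1-1)\,\sigma^2|z|^2\le0.55\,\sigma^2|z|^2 .
$$

Thus $\psi=-\log g_0$ is analytic on this disc, with $|\psi(z)|\le2\sigma^2|z|^2$ and $\psi(z)=\sigma^2z^2/2+O(z^4)$. The function

$$
F(z)=\exp\Big(-z^{-2}\sum_i\psi(\lambda zv_i)\Big)
$$

is analytic for $|z|\le r:=1/(\lambda\sqrt{6D})$. There it satisfies $|F|\le e^{4|v|^2}\le e^{24D}$. Also,

$$
F(0)=e^{-|v|^2},\qquad F(1/M_j)=\prod_ig_0(\lambda v_i/M_j)^{M_j^2}.
$$

Since $1/M_j\le\theta r$, Cauchy's estimate shows that the Taylor polynomial of $F$ of degree $D-1$ has error at most $2(e^{24}\theta)^D$ at each point $1/M_j$. By (4),

$$
\Big|F(0)-\sum_jc_jF(1/M_j)\Big|\le(6e^{24}\theta)^D\le2^{-D}.
$$

Replacing $g_0$ by $g$ changes each product by at most $2\eta dM_D^2$, because all factors have modulus at most one. This proves the bound in this case.

*2. The case $|v|^2>6D$.* For real $|z|\le1$, the inequality $1-\cos y\ge y^2/3$ on $[-1,1]$ gives $g(z)\le1-\sigma^2z^2/4$. Fix $j$. If $|\lambda v_i/M_j|\le1$ for all $i$, the $j$th product in (5) is at most $e^{-|v|^2/2}\le e^{-3D}$. Otherwise, by Lemma 3.1, one of its factors is at most $\exp(-M_j^2/(4800H^2))\le e^{-3D}$. The error is therefore at most $e^{-6D}+\frac12 6^De^{-3D}\le2^{-D}$. ∎

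### 3.2 Products and Convolutions

We next construct flat functions that can be used inside $W$. If $u$ is light, a rescaling suffices. In general, we take a logarithmic number of pointwise products to reduce the tails, followed by many convolutions to gain smoothness.

**Lemma 3.4** *There exist an integer $a$, a number $\delta>0$, and, for every sufficiently large integer $N$, an $(aN,\exp(-N^\delta))$-flat function $g_N$ with the following property. Given a rational matrix $B$ and an oracle for $W$, the number*

$$
\mathbb E\prod_ig_N\big((BY)_i\big) \tag{6}
$$

*can be computed to precision $p$ in time polynomial in $\operatorname{size}(B)$, $N$, and $p$. If $u$ is light, we can arrange that (6) equals $W(B/N)$.*

**Proof.** If $u$ is light, take $g_N(x)=\hat u(x/N)$. The variable $\omega_1/N$ has pdf at most $Nu(0)$, and Markov's inequality gives the tail bound.

In the general case, let $\rho=\sup_{|x|\ge1}\hat u(x)$. Since $u$ is a pdf, $\rho<1$. Fix a positive integer $K_0$ with $\rho^{K_0}\le\frac14$, and put

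$$
K=K_0\lceil\log_2N\rceil,\qquad Z=\int f\hat u^K,\qquad h=\frac{f\hat u^K}{Z}.
$$

Products of p.d. functions are p.d., so $h\in\mathcal K$. For every $\beta\in(0,1)$, the set $\{\hat u\ge\beta\}$ contains a neighborhood of zero and has positive $f$-mass. Hence $Z\ge c_\beta\beta^K$ with $c_\beta>0$, and so $Z\ge N^{-o(1)}$. For large $N$, it follows that

$$
h\le N^{1/8},\qquad \int_{|x|>1}h\le\frac{N^{-2}}{Z}\le\frac1{8N}.
$$

Lemma 3.1 now gives

$$
0\le\hat h(t)^N\le\exp(-N^{3/4}/4800),\qquad |t|\ge1. \tag{7}
$$

For $|t|\le1/N$, we have $1-\hat h(t)\le t^2/2+1/(4N)\le1/(2N)$, and hence $\hat h(t)^N\ge\frac12$. By continuity of $u$, for large $N$,

$$
J:=\int u\hat h^N\ge\frac{u(0)}{2N}.
$$

The symmetric pdf $u\hat h^N/J$ is therefore at most $2N$. By (7), its mass outside $[-1,1]$ is at most $e^{-\sqrt N}$ for large $N$. Let $g_N$ be its characteristic function.

Take new independent variables $Y'_1,\dots,Y'_N$ with pdf $f$. Fubini's theorem gives

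$$
\gamma(x):=\mathbb E\Big[\hat u\Big(x+\sum_{l=1}^NY'_l\Big)\prod_{l=1}^N\hat u(Y'_l)^K\Big]
=Z^N\!\int e^{\mathrm ixt}u(t)\hat h(t)^N\,dt=Z^NJ\,g_N(x).
$$

In particular, $g_N\ge0$, so $g_N$ is $(2N,e^{-\sqrt N})$-flat.

Suppose that $B$ has $m$ rows, and use separate new variables for each row. Then $\mathbb E\prod_i\gamma((BY)_i)$ is the expectation of a product of factors $\hat u$ evaluated at rational linear forms. By (2), it is a value of $W$ at an explicit matrix of polynomial size. The same holds for $\gamma(0)=Z^NJ\ge2^{-\operatorname{poly}(N)}$. Dividing by $\gamma(0)^m$ gives (6) and loses only polynomially many bits. ∎

### 3.3 Simulation of the Gaussian Kernel

The number $\lambda$ in Lemma 3.3 is not known to the algorithm. We recover it from the normalization (3).

**Proposition 3.5** *With an oracle for $W$, the value $G(B)$ can be computed to precision $p\ge1$ in polynomial time. If $u$ is light, every oracle call has precision $O(p)$, independently of $B$.*

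**Proof.** Let $B$ have $d$ rows, and let $D$ be $p$ plus a sufficiently large constant. Apply Lemma 3.3 to $g_N$, with $H=aN$ and $\eta=\exp(-N^\delta)$. We can choose $N$ polynomial in $d$ and $D$ so that the right side of (5) is at most $2^{1-D}$.

For rational $s\in[1,10H]$, substitute $v=(s/\lambda)BY$ in (5) and take expectations:

$$
\left|G\Big(\frac s\lambda B\Big)-\sum_{j=1}^Dc_j\,\mathbb E\prod_{i=1}^dg_N\Big(\frac{s(BY)_i}{M_j}\Big)^{M_j^2}\right|\le2^{1-D}.
$$

Each expectation in the sum has the form (6), for the matrix that repeats every row of $sB/M_j$ exactly $M_j^2$ times. We compute each to precision $4D$. By (4), this gives $G((s/\lambda)B)$ within $3\cdot2^{-D}$, without knowledge of $\lambda$.

With the same $N$ and $D$, apply this procedure to the $1\times1$ matrix $(1)$. It estimates $\chi(s/\lambda)$, where $\chi(\tau)=\mathbb E\,e^{-\tau^2Y_1^2}$. On $(0,\infty)$, the function $\chi$ is strictly decreasing, with $\chi(1)=\frac12$ and $\chi'(1)<0$. Thus

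$$
|\chi(\tau)-\tfrac12|\ge c\min(1,|\tau-1|)
$$

for some $c>0$ depending only on $f$.

Search for $\lambda$ in $[1,10H]$ by bisection. If the estimate at the midpoint $s$ differs from $\frac12$ by more than $3\cdot2^{-D}$, it determines the sign of $s-\lambda$, and we continue. Otherwise we stop. We also stop after $D+\lceil\log_2(10H)\rceil$ steps. In either case, $|s/\lambda-1|=O(2^{-D})$.

Finally, $|\partial_\tau e^{-\tau^2y}|\le1/\tau$ for all $y\ge0$. Hence $|G((s/\lambda)B)-G(B)|=O(2^{-D})$ uniformly in $B$, which proves the first claim. If $u$ is light, every expectation above is a single value of $W$, requested to precision $4D$. ∎

## 4. Kernel Means and Permanents

In this section, we express the permanent through a complex Laplace transform (Section 4.1) and recover that transform from real values of $G$ (Section 4.2). The lower bounds follow in Sections 4.3 and 4.4.

### 4.1 A Simple Zero and the Permanent

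For $t>0$, define the entire function $L_t(z)=\mathbb E\exp(zY_1-tY_1^2)$.

**Lemma 4.1** *If $f$ is not Gaussian, there is a rational $t>1$ such that $L_t$ has a simple zero $z_0\in\mathbb C$.*

**Proof.** We have $|L_1(z)|\le e^{|z|^2/4}$. If $L_1$ had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. The pdf $e^{-y^2}f(y)/L_1(0)$ would then be Gaussian. So $f$ would be the exponential of a polynomial of degree at most two and, being integrable, Gaussian. Hence $L_1$ has a zero $z_1$, of some finite order $r\ge1$.

Define the Hermite polynomials by $e^{2\zeta y-y^2}=\sum_k\mathsf H_k(\zeta)y^k/k!$. For $0<s<1$, dominated convergence gives

$$
L_{1+s^2}(z_1+2s\zeta)=\sum_{k\ge r}\frac{s^k}{k!}\,\mathsf H_k(\zeta)\,L_1^{(k)}(z_1).
$$

After division by $s^r$, this converges as $s\to0$ to a nonzero multiple of $\mathsf H_r(\zeta)$, locally uniformly in $\zeta$. All zeros of $\mathsf H_r$ are simple. By Hurwitz's theorem, $L_{1+s^2}$ has a simple zero for every sufficiently small $s>0$. Take $s$ rational. ∎

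Fix such $t$ and $z_0$, and write $L=L_t$. For a sparse $n\times n$ matrix $V$ and $y\in\mathbb R^{2n}$, put

$$
\phi(y)=\sum_{i,j=1}^nV_{ij}y_iy_{n+j},\qquad S(y)=\sum_{i=1}^{2n}y_i,
$$

and define

$$
\mathcal Z(z)=\frac1{n!}\,\mathbb E\big[\phi(Y)^n\exp(zS(Y)-t|Y|^2)\big].
$$

**Lemma 4.2** *We have $\mathcal Z(z_0)=L'(z_0)^{2n}\operatorname{per}V$.*

**Proof.** Expand $\phi^n$ into monomials $\prod_iy_i^{k_i}$, each of total degree $2n$. By independence, the weighted expectation of such a monomial is $\prod_iL^{(k_i)}(z_0)$. This vanishes if some $k_i=0$. Since there are $2n$ variables, only $y_1\cdots y_{2n}$ survives. Its coefficient in $\phi^n$ is $n!\operatorname{per}V$. ∎

### 4.2 Analytic Continuation with Linear Precision

For the bound under #ETH, we must reach $z_0$ while losing only $O(n)$ bits. We use the following interpolation estimate.

**Lemma 4.3** *Let $\Phi(a,b)=\sum_{k,l}\Phi_{kl}a^kb^l$ be analytic near the closed unit bidisc and bounded by one on it. Put $D=p+8(k+l)+1$ and $\rho=2^{-8}$. Then $\Phi_{kl}$ can be computed to precision $p$, in time polynomial in $D$, from the values $\Phi(\rho i/D,\rho j/D)$, $0\le i,j\le D$, given to precision $8D$.*

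**Proof.** Let $T$ be the Taylor polynomial of $\Phi$ of degree at most $D$ in each variable. All Taylor coefficients have modulus at most one. On the bidisc of radius $\rho$, we therefore have

$$
|\Phi-T|\le\frac{2\rho^{D+1}}{(1-\rho)^2}\le\rho^D .
$$

Let $\Pi$ be the polynomial of degree at most $D$ in each variable that interpolates the given values. Then $|\Pi-T|\le2\rho^D$ at the grid points. For complex $|x|\le\rho$, the Lagrange polynomials of the nodes $\rho j/D$ satisfy

$$
\sum_{j=0}^D|\ell_j(x)|\le\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le11^D .
$$

Hence $|\Pi-T|\le2(121\rho)^D\le2^{1-D}$ on the bidisc of radius $\rho$. By Cauchy's estimate, the coefficient of $a^kb^l$ in $\Pi$ is within $2^{1-D}\rho^{-k-l}=2^{-p}$ of $\Phi_{kl}$. ∎

**Proposition 4.4** *Suppose that $f$ is not Gaussian. The permanent of a sparse $n\times n$ matrix can be computed in time polynomial in $n$, using an oracle for $G$ at precision $O(n)$.*

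**Proof.** *1. Taylor coefficients.* Define

$$
\Phi(a,b)=\mathbb E\exp\Big(\frac{a\,\phi(Y)}3+\frac{b\,S(Y)^2}{4n}-t|Y|^2\Big),
\qquad
\Psi(b)=\mathbb E\,e^{(b-t)Y_1^2}.
$$

Sparsity gives $|\phi(y)|\le\frac32|y|^2$, and the Cauchy–Schwarz inequality gives $S(y)^2\le2n|y|^2$. Since $t>1$, both functions satisfy the assumptions of Lemma 4.3.

For rational $a,b\in[0,1]$, each exponent is a negative-definite rational quadratic form. We can write it as $-|BY|^2$ with $B$ rational, in polynomial time. To do so, first take a rational $LDL^\top$ decomposition of the corresponding positive-definite matrix. Then write each pivot $r/s$ as $rs/s^2$, and use the binary expansion of the integer $rs$ to express it as a sum of $O(\log (2rs))$ squares.

Thus the required values of $\Phi$ and $\Psi$ are values of $G$. By Lemma 4.3, the coefficients $\Phi_{nl}$ and $\Psi_l$ with $l=O(n)$ are available to precision $O(n)$, from oracle calls of precision $O(n)$.

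*2. Values at complex points.* The symmetry $Y\mapsto-Y$ removes the odd powers of $z$, so

$$
\mathcal Z(z)=3^n\sum_{l\ge0}\Phi_{nl}\frac{(4n)^l\,l!}{(2l)!}z^{2l},
\qquad
L(z)=\sum_{l\ge0}\Psi_l\frac{l!}{(2l)!}z^{2l}. \tag{8}
$$

Fix an integer $R\ge|z_0|+2$. Since $l!/(2l)!\le1/l!$, for every $m\ge0$ we have

$$
3^n\sum_{l\ge m}\frac{(4n)^l\,l!}{(2l)!}R^{2l}\le2^{-m}\,3^ne^{8nR^2}. \tag{9}
$$

As $|\Phi_{nl}|\le1$, inequality (9) bounds the truncation error in (8) on $|z|\le R$. With $m=0$, it also bounds the amplification of errors in the coefficients. Therefore, for any $p=O(n)$, we can compute $\mathcal Z$ to precision $p$ at rational points of this disc, from $O(n)$ coefficients known to precision $O(n)$. The same argument applies to $L$ and, after termwise differentiation, to $L'$.

By (9) and Cauchy's estimate, both $|\mathcal Z|$ and $|\mathcal Z'|$ are at most $2^{O(n)}$ on $|z|\le R-1$.

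*3. The zero.* Choose a rational complex number $c$ and a disc $\Delta$ centered at $z_0$, of radius at most one, such that $|1-cL'|\le\frac12$ on $\Delta$. Fix a rational point of $\Delta$. These choices do not depend on $V$. On $\Delta$, the map $z\mapsto z-cL(z)$ at least halves the distance to $z_0$. Thus $O(p)$ iterations, each evaluated and rounded to precision $O(p)$, give $z_0$ to precision $p$.

*4. Rounding.* Steps 2 and 3 give $\mathcal Z(z_0)$ within $2^{O(n)-p}$ and $L'(z_0)$ within $O(2^{-p})$. Since $L'(z_0)$ is a nonzero constant, taking $p$ to be a large constant multiple of $n$ gives $\mathcal Z(z_0)/L'(z_0)^{2n}$ within $\frac14$. By Lemma 4.2, the nearest integer is $\operatorname{per}V$. ∎

### 4.3 Lower Bounds for Product Kernels

We can now classify all pairs in (1).

**Theorem 4.5 (dichotomy)** *Let $\kappa\in\mathcal K$, and let $q\in L^2(\mathbb R)$ be a pdf.*

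1. *If $\kappa$ and $q$ are both Gaussian, then $\|m_{P_A}\|_{\mathcal H}^2=\det(I+sAA^\top)^{-1/2}$, where $s=2\operatorname{Var}(q)/\operatorname{Var}(\kappa)$. For rational $s$, this is computable in polynomial time.*
2. *Otherwise, $A\mapsto\|m_{P_A}\|_{\mathcal H}^2$ is #P-hard.*

**Proof.** The first statement is a Gaussian integral in (2). For the second, at least one of $u$ and $f$ is not Gaussian. By the symmetries of (2), we may assume that $f$ is not Gaussian and that (3) holds. Propositions 3.5 and 4.4 then compute sparse permanents in polynomial time from $W$. Theorem 2.2 completes the proof. ∎

The hardness also holds for the unnormalized pdf kernel $\kappa^{\otimes d}$. Its squared norm is $\kappa(0)^dW(A)$, and $\kappa(0)$ is the value at the $1\times1$ zero matrix.

**Theorem 4.6 (cost of accuracy)** *Let $\kappa$ and $q$ be as in Theorem 4.5, and not both Gaussian. Suppose that at least one of the pdfs $q$ and $\hat\kappa/(2\pi\kappa(0))$ is light. Under #ETH, there is $c=c(\kappa,q)>0$ such that, for every constant $a$, no algorithm computes $\|m_{P_A}\|_{\mathcal H}^2$ within additive error $\varepsilon$, for all rational $A$ and $\varepsilon\in(0,1)$, in time*

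$$
O\big(\operatorname{size}(A)^a\,\varepsilon^{-c}\big).
$$

**Proof.** If $q$ is light, so is $f$. Thus one of $u$ and $f$ is light, and by symmetry we may assume that $u$ is. If $f$ is Gaussian, then $f$ is light and $u$ is not Gaussian, so we exchange the two. We may therefore assume that $u$ is light, $f$ is not Gaussian, and (3) holds.

Propositions 3.5 and 4.4 compute a sparse permanent of order $n$ from polynomially many values of $W$. Each matrix has size polynomial in $n$, and each value is needed to precision at most $C_1n$, where $C_1$ depends only on $(\kappa,q)$. An algorithm as in the statement would compute the permanent in time $\operatorname{poly}(n)\,2^{cC_1n}$. For sufficiently small $c$, independent of $a$, this contradicts Theorem 2.2. ∎

For comparison, the average of $\cos(\omega^\top AY)$ over $O(\varepsilon^{-2})$ independent draws is within $\varepsilon$ of $W(A)$ with probability at least $\frac23$. Given samplers for $u$ and $q$, this takes $O(dn\,\varepsilon^{-2})$ operations.

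All the reductions above are deterministic. Taking medians of repeated oracle calls therefore extends Theorem 4.6 to bounded-error randomized algorithms, provided that #ETH is assumed for such algorithms. In this sense, the optimal dependence on the accuracy is $\varepsilon^{-\Theta(1)}$.

**Corollary 4.7** *Theorems 4.5(2) and 4.6 also hold for each of $m_P(0)$, $\langle m_P,m_Q\rangle_{\mathcal H}$, and $\|m_P-m_Q\|_{\mathcal H}$, where $P$ and $Q$ range over the models (1) with rational parameters.*

**Proof.** We have $W(A)=m_{P_{[A,-A]}}(0)=\langle m_{P_A},m_{P_A}\rangle_{\mathcal H}$. For the MMD, append a zero row to $A$ to obtain $A'$, and let $e$ be the last coordinate vector of $\mathbb R^{d+1}$. Then

$$
\|m_{P_{A',0}}-m_{P_{A',e}}\|_{\mathcal H}^2=2\big(1-\hat u(1)\big)W(A).
$$

The positive constant on the right is the value at $A=0$. Squaring the bounded MMD and dividing by this constant loses $O(1)$ bits. ∎

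The hardness does not rely on singular models. If $\omega_1$ and $Y_1$ have finite moments of some order $s\in(0,1]$, then (2) gives

$$
|W([A,\delta I])-W(A)|\le2d\,\delta^s\,\mathbb E|\omega_1|^s\,\mathbb E|Y_1|^s,\qquad\delta>0.
$$

Taking $\delta$ exponentially small, we may then restrict Theorems 4.5 and 4.6 to models that have a pdf on $\mathbb R^d$.

### 4.4 Lower Bounds for General Kernels

For non-Gaussian models, the product form of the kernel is inessential. We use pdf kernels in the following statement.

**Theorem 4.8** *Let $\delta\in(0,1]$, and let $q$ be a non-Gaussian pdf with $\int(1+|t|^\delta)|\hat q(t)|^2dt<\infty$. For each $d$, let $\kappa_d$ be any continuous p.d. pdf on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_d$, such that*

$$
\mu_d:=\int|x|^\delta\kappa_d(x)\,dx\le2^{\operatorname{poly}(d)} .
$$

*Then $A\mapsto\|m_{P_A}\|_{\mathcal H_d}^2$ is #P-hard.*

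**Proof.** Let $f=q*\tilde q$, and define $W$ from the pair $(\kappa,q)=(f,q)$. By Theorem 4.5, $W$ is #P-hard. Here $u=|\hat q|^2/(2\pi f(0))$, so $\mathbb E|\omega_1|^\delta<\infty$.

For a positive integer $\Lambda$, put $B=\Lambda[I,A]$. Fourier inversion and a change of variables give

$$
\|m_{P_B}\|_{\mathcal H_d}^2
=\frac1{(2\pi)^d}\int\hat\kappa_d(\theta)\prod_j\hat f\big((B^\top\theta)_j\big)\,d\theta
=\Big(\frac{f(0)}\Lambda\Big)^d\,\mathbb E\Big[\hat\kappa_d\Big(\frac\omega\Lambda\Big)\prod_j\hat f\big((A^\top\omega)_j\big)\Big].
$$

Since $1-\cos y\le2|y|^\delta$, we have $|1-\hat\kappa_d(\theta)|\le2\mu_d|\theta|^\delta$. Hence

$$
\left|\Big(\frac\Lambda{f(0)}\Big)^d\|m_{P_B}\|_{\mathcal H_d}^2-W(A)\right|
\le2d\,\mu_d\,\Lambda^{-\delta}\,\mathbb E|\omega_1|^\delta .
$$

An integer $\Lambda$ with $\operatorname{poly}(d,p)$ bits makes the right side at most $2^{-p-1}$. The same inequality with $d=1$ and $A=0$ lets us compute $f(0)$ to any polynomial precision. Thus $W$ reduces to the stated problem. ∎

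The assumption that $q$ is not Gaussian cannot be dropped here. For Gaussian $q$ and a kernel that is a scale mixture of Gaussians, the squared norm is a one-dimensional integral of the expression in Theorem 4.5(1).

## 5. Connection to Machine Learning

We apply the results to the two classes studied by Nishiyama and Fukumizu (2016), and to two pairs used in kernel quadrature.

**Example 5.1 (stable kernels)** Let $0<\alpha<2$, and let $q=\kappa$ with $\hat\kappa(t)=e^{-|t|^\alpha}$. The pdf $u\propto e^{-|t|^\alpha}$ is light, so Theorems 4.5 and 4.6 apply. This includes the Cauchy kernel, although its one-dimensional pdf is a rational function.

The pdf of $P_{[I,A,A]}$ at the origin is $\kappa(0)^dW(A)$. Thus evaluating symmetric $\alpha$-stable pdfs with finitely supported spectral measure is #P-hard, even at their center.

Taking instead $\hat q(t)=e^{-|t|^\alpha/2}$, formula (2) and homogeneity give

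$$
W(A)=\frac{\operatorname{vol}\{\theta:\|\theta\|_\alpha^\alpha+\|A^\top\theta\|_\alpha^\alpha\le1\}}{\operatorname{vol}\{\theta:\|\theta\|_\alpha\le1\}}.
$$

The denominator is at least $2^{-\operatorname{poly}(d)}$. Hence computing the volume of $\{\theta:\|M\theta\|_\alpha\le1\}$ from a rational matrix $M$ is #P-hard for each fixed $\alpha\in(0,2)$. For general polytopes, the hardness of volume is due to Dyer and Frieze (1988).

**Example 5.2 (GH kernels)** Let $q=\kappa$ be a bounded symmetric GH pdf. In the normal inverse Gaussian, hyperbolic, and variance gamma cases, and whenever the GH shape parameter is positive, $q$ has exponential tails. This includes the Laplace and Matérn kernels. In the remaining Student's $t$ case, $\hat\kappa$ decays exponentially. Theorems 4.5 and 4.6 therefore apply throughout the class.

The pdfs $q$ in Examples 5.1 and 5.2 also satisfy the assumption of Theorem 4.8. Radial stable and GH kernels with fixed parameters, and radial Matérn kernels with fixed smoothness, are pdfs of $\sqrt T\,Z$, where $Z$ is standard Gaussian and $T$ is an independent positive variable. For small $\delta$, they have $\mu_d\le\operatorname{poly}(d)$. Their kernel mean norms on the models $P_A$ are thus #P-hard as well.

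**Example 5.3 (one Gaussian in the pair)** Briol et al. (2025) note that they know no closed form for the kernel mean of the uniform distribution on a box, or for its norm, under a Gaussian kernel with a nondiagonal length-scale matrix. Take $\kappa$ standard Gaussian and $q$ uniform. Then $W(A)$ is this squared norm, with inverse length-scale matrix $A^\top A$, and both lower bounds apply. They also apply to a product Laplace or Matérn kernel paired with Gaussian models of general covariance.

Theorem 4.5 is consistent with the tractable non-Gaussian examples of Nishiyama and Fukumizu (2016), such as elliptical Cauchy laws whose shape matrices are all proportional to that of the kernel. Those classes are not closed under linear maps. By Theorem 4.8, closing them under linear maps and convolution makes them intractable.

## 6. Conclusion

We classified the complexity of kernel means for product kernels and linear models with independent sources. The Gaussian pair is given by a determinant, and every other pair is #P-hard. For all non-Gaussian stable and GH conjugate pairs, a polynomial dependence on $1/\varepsilon$ is also necessary under #ETH. A tractable non-Gaussian convolution trick must therefore restrict the dependence structure of the models, work in low dimension, or accept an accuracy cost of the Monte Carlo type.

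These are worst-case bounds in growing dimension, and the exponent $c$ in Theorem 4.6 is small and not explicit. We have not determined the best exponent, nor whether the tail condition in that theorem can be removed.

## References

S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 9:143–252, 2013.

A. Barvinok. Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556, 2026.

F.-X. Briol, A. Gessner, T. Karvonen, and M. Mahsereci. A dictionary of closed-form kernel mean embeddings. arXiv:2504.18830, 2025.

A. Bulatov and M. Grohe. The complexity of partition functions. *Theoretical Computer Science*, 348:148–186, 2005.

U. Chabaud and M. Walschaers. Resources for bosonic quantum computational advantage. *Physical Review Letters*, 130:090602, 2023.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

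H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10(4), 2014. arXiv:1206.1775.

M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17:967–974, 1988.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. J. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22:1087–1116, 1993.

W. Li, Z. Zeng, A. Vergari, and G. Van den Broeck. Tractable computation of expected kernels. In *Uncertainty in Artificial Intelligence*, 2021. arXiv:2102.10562.

K. Muandet, K. Fukumizu, F. Dinuzzo, and B. Schölkopf. Learning from distributions via support measure machines. In *Neural Information Processing Systems*, pages 10–18, 2012.

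Y. Nishiyama and K. Fukumizu. Characteristic kernels and infinitely divisible distributions. *Journal of Machine Learning Research*, 17:1–28, 2016. arXiv:1403.7304.

D. H. J. Polymath. Effective approximation of heat flow evolution of the Riemann $\xi$ function, and a new upper bound for the de Bruijn–Newman constant. *Research in the Mathematical Sciences*, 6:31, 2019.

L. Song, X. Zhang, A. Smola, A. Gretton, and B. Schölkopf. Tailoring density estimation via reproducing kernel moment matching. In *International Conference on Machine Learning*, pages 992–999, 2008.

I. Tolstikhin, B. K. Sriperumbudur, and K. Muandet. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18, 2017. arXiv:1602.04361.

L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201, 1979.
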